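# Halfin–Whitt Limits for a Layered Electric Vehicle Charging Model with General Parking and Charging Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric vehicles (EVs) that charge while parked compete for spaces and for power. Aveklouris, Vlasiou and Zwart modeled this by a two-layered queue and proved a Halfin–Whitt process limit when the charging requirement $B$ and the parking time $D$ are independent and exponential. We extend their theorem to every joint law with $\mathbb E D<\infty$ and $\mathbb P(B<D)>0$. We assume equilibrium residual times at time zero and a functional central limit theorem, with continuous limit, for the arrivals. For Poisson arrivals, we also determine exactly when the scaled stationary distributions converge. They always do if $\mathbb P(B\ge D)>0$, and otherwise they do if and only if the power margin exceeds an explicit negative threshold. In the first case, under a density condition at $B=D$, we obtain the $n^{-1/2}$ correction to the fraction of fully charged vehicles.

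## 1 Introduction

As electric vehicles (EVs) become common, parking lots are being fitted with more chargers than their grid connections can supply at once. A driver may then find no free space, or may park and leave before the battery is full. Dimensioning a lot requires a model of both effects.

We study the model of Aveklouris, Vlasiou and Zwart [1]. A station has $K$ spaces and enough power to charge $M$ vehicles at full rate. Each EV has a charging requirement $B$ and stays for a time $D$. In queueing terms, the first layer is a loss system and the second is a many-server processor-sharing queue with deadlines.

The main limit theorem of [1], Theorem 4.5 in the arXiv version, concerns the Halfin–Whitt regime [5], in which both resources are critically loaded. It shows that the numbers of uncharged and parked EVs converge, after scaling, to a reflected diffusion with piecewise linear drift. It requires $B$ and $D$ to be independent and exponential, and it covers bounded time intervals only. The subsequent steady-state discussion in [1] presupposes that a stationary distribution exists.

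We improve this theorem in three ways.

1. Theorem 4.1 gives the process limit for every joint law of $(B,D)$ with $\mathbb E D<\infty$ and $\mathbb P(B<D)>0$. Dependence, atoms and infinite variance are allowed. The arrivals obey a functional central limit theorem with continuous limit. The initial residual times have their equilibrium laws, which is automatic in the exponential case.
2. For Poisson arrivals, Theorem 4.2 gives a necessary and sufficient condition for convergence of the scaled stationary distributions and identifies the limit. No further moment is needed.
3. For Poisson arrivals, $\mathbb P(B\ge D)>0$ and a density condition at $B=D$, Theorem 4.4 gives the first correction to the fraction of fully charged EVs.

For general distributions, the earlier limit theorems for this model that we know of are on the fluid scale [2]. They follow work on processor sharing with impatience [4] and on bandwidth sharing with rate constraints [11]. Diffusion limits for Markovian bandwidth sharing appear in [10]. Loeser [7] recently proved a diffusion limit for overloaded processor sharing with reneging, assuming smooth densities and third moments. That model has neither blocking nor a cap on individual rates, and its limit equations are linear. Wang and Chakraborty [13] study the reflection map with memory that governs our first layer and derive fluid limits for loss queues. Our contribution concerns the charging layer and its interaction with blocking.

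Several tools are borrowed. The comparison with an infinite-server system through a nonlinear convolution equation follows Reed's treatment of the $G/GI/N$ queue [9]. The infinite-server limit itself is classical; see [6]. The stationary limit is built by the backward scheme of Loynes [8]. The steps specific to this model are a linearization of the effect of power sharing, uniform over all bounded scaled slowdowns, and an energy balance that turns steady-state lower bounds into convergence.

Section 2 describes the model, and Section 3 gives two bounds for a finite station. The limit theorems are stated in Section 4 and proved in Section 5.

## 2 Model

### 2.1 Preliminaries

Write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$ and $\|x\|_T=\sup_{0\le t\le T}|x(t)|$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a positive random variable $V$ with law $F_V$, and a function $k$, put
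$$F_V*x(t)=\int_{[0,t]}x(t-v)F_V(dv),\qquad k*x(t)=\int_0^t k(t-s)x(s)\,ds .$$
Paths are càdlàg, and $\Rightarrow$ denotes weak convergence. A sequence of processes is *C-tight* if it is tight with continuous limit points. For processes, $o_P(1)$ is uniform on bounded intervals.

We use the converging-together theorem [3, Theorem 3.2]: if $X^{n,T}\Rightarrow X^T$ as $n\to\infty$, $X^T\Rightarrow X$ as $T\to\infty$, and $\lim_T\limsup_n\mathbb E[|X^n-X^{n,T}|\wedge1]=0$, then $X^n\Rightarrow X$.

### 2.2 Model description

EVs arrive according to a counting process $A$ with $A(0)=0$. EV $i$ arrives at time $\tau_i$ and has a mark $(B_i,D_i)$. The marks are independent of $A$ and are i.i.d. with law $F$ on $(0,\infty)^2$. Throughout,
$$\mathbb E D<\infty,\qquad \mathbb P(B<D)>0,\qquad S:=B\wedge D .$$
The second condition excludes only the case in which no arriving EV can finish charging before it leaves.

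An EV that finds all $K$ spaces occupied is blocked. Otherwise it is admitted and leaves at time $e_i=\tau_i+D_i$. At ties, departures come first and arrivals are handled in index order. EVs present at time zero count as admitted, with $\tau_i=0$ and with their residual requirement and residual parking time as their mark. Thus $B_i=0$ for those already charged.

Let $Q(t)$ be the number of parked EVs, $Z(t)$ the number of these that are uncharged, and $Y(t)$ the number blocked in $(0,t]$. Each uncharged EV is charged at rate $1-r(t)$, where
$$r(t)=(1-M/Z(t))^+$$
is the *slowdown*, with $r=0$ when $Z=0$.

### 2.3 System dynamics

Put $c_i=\tau_i+B_i$. A parked EV is uncharged at time $t$ exactly when $t-\int_{\tau_i}^t r<c_i$. Separating the cases $c_i>t$ and $c_i\le t$ gives
$$Z=U+J[r],\tag{2.1}$$
where, for measurable $\rho$ with values in $[0,1]$,
$$U(t)=\#\{i\text{ admitted}:\tau_i\le t<\tau_i+S_i\},$$
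$$J[\rho](t)=\#\Big\{i\text{ admitted}:\ t-\int_{\tau_i}^t\rho<c_i\le t<e_i\Big\}.$$
So $U$ is the number of uncharged EVs under unlimited power. The processes $Q$, $Y$ and $U$ do not depend on $M$.

Suppose that $A$ is Poisson with rate $\alpha$. The station is empty whenever the associated $M/G/\infty$ queue is, so it is regenerative with finite mean cycle length. It has a stationary version on $\mathbb R$, and we write $Z(\infty),Q(\infty),\dots$ for the stationary variables.

By Sevastyanov's theorem [12], $Q(\infty)$ is a Poisson variable with mean $\alpha\mathbb E D$, conditioned to be at most $K$. Given $Q(\infty)$, the ages of the parked EVs are i.i.d. with density $\mathbb P(D>a)/\mathbb E D$. The history of admissions depends on the mark of a parked EV of age $a$ only through the event $\{D>a\}$. Hence the triples of age and mark are conditionally i.i.d. with law
$$\mathbf 1_{\{0<a<d\}}\,da\,F(db,dd)/\mathbb E D.\tag{2.2}$$

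## 3 Explicit bounds

The following two bounds hold for every station size.

**Proposition 3.1 (Comparison).** *Consider two stations with the same admitted EVs and the same departure times from time $t_0$ on. Let $j\in\{0,1\}$ and $M_1\ge M_2+j$, with $M_2>0$. Suppose that all but at most $j$ EVs require no more energy in station 1 than in station 2, using residual requirements for EVs parked at $t_0$. Then $Z_1\le Z_2+j$ and $r_1\le r_2$ on $[t_0,\infty)$.*

**Proposition 3.2 (Energy balance).** *Let arrivals be Poisson, and let $N(t)$ count the parked EVs with $B_i\ge D_i$. Then*
$$\mathbb E[Z(\infty)\wedge M]+\mathbb E[r(\infty)N(\infty)]\le\mathbb E\,U(\infty).$$

## 4 Asymptotic approximations

Define
$$\lambda=\frac1{\mathbb E S},\qquad q=\lambda\mathbb E D>1,\qquad k(t)=\lambda\mathbb P(t<B<D),\qquad\theta=\int_0^\infty k .$$
Then $1-\theta=\lambda\mathbb E[D;B\ge D]$. In particular $\theta\le 1$, with equality exactly when $B<D$ almost surely.

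We keep $F$ fixed and consider a sequence of stations with nominal arrival rate $\lambda n$ and
$$M^n=n+\beta^n\sqrt n,\qquad K^n=qn+\kappa^n\sqrt n,\qquad(\beta^n,\kappa^n)\to(\beta,\kappa)\in\mathbb R^2 .$$
The scaled processes are
$$\hat A^n(t)=\frac{A^n(t)-\lambda nt}{\sqrt n},\quad \hat Z^n=\frac{Z^n-n}{\sqrt n},\quad \hat U^n=\frac{U^n-n}{\sqrt n},\quad \hat Q^n=\frac{Q^n-qn}{\sqrt n},$$
together with $\hat Y^n=Y^n/\sqrt n$ and $\hat r^n=\sqrt n\,r^n$.

### 4.1 Process limit in the Halfin–Whitt regime

Let $(a,b,d)$ have law (2.2), so that $\{b>a\}$ has probability $1/q$. Let $\Pi_1$ and $\Pi_0$ be the laws of $((b-a)^+,d-a)$ given $b>a$ and given $b\le a$, respectively.

**Assumption A.** Given $(Z^n(0),Q^n(0),A^n)$, all marks are independent. Their law is $\Pi_1$ for initially uncharged EVs, $\Pi_0$ for initially charged EVs, and $F$ for arrivals. Moreover,
$$(\hat Z^n(0),\hat Q^n(0),\hat A^n)\Rightarrow(\hat Z(0),\hat Q(0),\hat A),$$
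where $\hat A$ is continuous.

Put $H(t)=\Pi_1(b\wedge d>t)$ and $G_j(t)=\Pi_j(d>t)$. By (2.2),
$$H(t)=\lambda\mathbb E(S-t)^+,\qquad G_1(t)+(q-1)G_0(t)=\lambda\mathbb E(D-t)^+,\tag{4.1}$$
so these three functions are continuous.

Let $(W_U,W_Q)$ be a centered Gaussian process independent of $(\hat Z(0),\hat Q(0),\hat A)$, with the following covariances. Associate $W_U(t)$ with the function $\mathbf 1_{\{s+b\wedge d>t\}}$ of $(s,b,d)$, and $W_Q(t)$ with $\mathbf 1_{\{s+d>t\}}$. The variables associated with $\varphi$ and $\chi$ have covariance
$$\big(\mathrm{Cov}_{\Pi_1}+(q-1)\mathrm{Cov}_{\Pi_0}\big)\big(\varphi(0,\cdot),\chi(0,\cdot)\big)+\lambda\int_0^\infty\mathrm{Cov}_F\big(\varphi(s,\cdot),\chi(s,\cdot)\big)\,ds.\tag{4.2}$$
Proposition 5.3 shows that this process has a continuous version. Set
$$X_U=\hat Z(0)H+\hat A-F_S*\hat A+W_U,$$
$$X_Q=\hat Z(0)G_1+(\hat Q(0)-\hat Z(0))G_0+\hat A-F_D*\hat A+W_Q .$$

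**Theorem 4.1 (Process limit).** *Under Assumption A, $(\hat Z^n,\hat Q^n,\hat U^n,\hat Y^n)\Rightarrow(\hat Z,\hat Q,\hat U,\hat Y)$. The limit is the unique continuous solution of*
$$\hat Q(t)=X_Q(t)-\int_0^t\mathbb P(D>t-s)\,d\hat Y(s)\le\kappa,\tag{4.3}$$
$$\hat U(t)=X_U(t)-\int_0^t\mathbb P(S>t-s)\,d\hat Y(s),\tag{4.4}$$
$$\hat Z(t)=\hat U(t)+\int_0^tk(t-s)(\hat Z(s)-\beta)^+ds,\tag{4.5}$$
*with $\hat Y$ nondecreasing, $\hat Y(0)=0$ and $\int_0^\infty\mathbf 1_{\{\hat Q<\kappa\}}d\hat Y=0$.*

**Remark.** Call the model *Markovian* if arrivals are Poisson and $B,D$ are independent exponentials with rates $\mu,\nu$. Then $\lambda=\mu+\nu$, $k(t)=\mu e^{-\lambda t}$, and the condition on the initial marks holds by memorylessness. The limit is therefore the diffusion of [1],
$$d\hat Z=-\big(\nu\hat Z+\mu(\hat Z\wedge\beta)\big)dt+dW_1-d\hat Y,\qquad d\hat Q=-\nu\hat Q\,dt+dW_2-d\hat Y.\tag{4.6}$$
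Here $W_1,W_2$ are Brownian motions with variance rates $2\lambda$ and covariance rate $2\nu+\mu$.

The proof, in Section 5.2, has four steps.

1. Equations (4.3)–(4.5) define continuous maps (Lemma 5.1).
2. The system without constraints converges (Proposition 5.3).
3. The marks of blocked EVs can be averaged out (Proposition 5.4).
4. The functional $J$ is asymptotically a convolution with $k$ (Proposition 5.5).

### 4.2 Steady-state approximation

In Sections 4.2 and 4.3, $A^n$ is Poisson with rate $\lambda n$. Thus $\hat A$ is a Brownian motion with variance rate $\lambda$, independent of the initial values.

Under the *Erlang initial law*, $\hat Q(0)$ is an $\mathcal N(0,q)$ variable conditioned to be at most $\kappa$, and $\hat Z(0)-\hat Q(0)/q$ is an independent $\mathcal N(0,1-1/q)$ variable. Section 5.3 shows that $(\hat U,\hat Q)$ is then stationary. We extend it to a stationary process on $\mathbb R$. Its first component has mean
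$$\beta_c:=\mathbb E\hat U(0)=-\frac{\phi(\kappa/\sqrt q)}{\sqrt q\,\Phi(\kappa/\sqrt q)}<0 .$$

For $T\ge0$, let $z_T$ solve
$$z_T(t)=\hat U(t)+\int_{-T}^tk(t-s)(z_T(s)-\beta)^+ds,\qquad t\ge-T.\tag{4.7}$$
As $T\to\infty$, $z_T$ increases to a stationary process $Z^*$ with values in $(-\infty,\infty]$. By monotone convergence,
$$Z^*(t)=\hat U(t)+\int_0^\infty k(u)(Z^*(t-u)-\beta)^+du.\tag{4.8}$$
Write $m=\mathbb E(Z^*(0)-\beta)^+$ and $m_0=\mathbb E(\hat U(0)-\beta)^+$. The latter is an explicit Gaussian integral.

**Theorem 4.2 (Steady-state limit).** *Let arrivals be Poisson.*

*(i) If $\theta<1$ or $\beta>\beta_c$, then $Z^*(0)$ is finite almost surely and*
$$(\hat Z^n(\infty),\hat Q^n(\infty))\Rightarrow(Z^*(0),\hat Q(0)).$$
*Under the Erlang initial law, $(\hat Z(t),\hat Q(t))$ has the same weak limit as $t\to\infty$.*

*(ii) If $\theta<1$, then $m_0\le m\le m_0/(1-\theta)$. Moreover, $\mathbb E\hat r^n(\infty)\to m$ and $\mathbb E\hat Z^n(\infty)\to\beta_c+\theta m$.*

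*(iii) If $\theta=1$ and $\beta\le\beta_c$, then $\hat Z^n(\infty)\to\infty$ in probability.*

EVs with $B\ge D$ leave with less energy whenever charging slows down, and this stabilizes the station for every $\beta$. Without such EVs, the power must cover the admitted load. Because of blocking, that load is about $n+\beta_c\sqrt n$.

**Corollary 4.3.** *In the Markovian model, for all $\beta,\kappa\in\mathbb R$, the diffusion (4.6) has a unique stationary distribution. This distribution is the weak limit of $(\hat Z^n(\infty),\hat Q^n(\infty))$, and also of $(\hat Z(t),\hat Q(t))$ from every initial law.*

### 4.3 The fraction of fully charged EVs

Let $P_s^n$ be the long-run fraction of admitted EVs that receive their whole requirement. Put $\psi(d,y)=\mathbb P(d-y<B\le d\mid D=d)$.

**Theorem 4.4.** *Let arrivals be Poisson and $\theta<1$. Suppose that there are a constant $C$ and a function $g$ such that, almost surely, $\psi(D,y)\le Cy$ for all $y>0$ and $\psi(D,y)/y\to g(D)$ as $y\downarrow0$. Then*
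$$P_s^n=\mathbb P(B\le D)-\frac{m\,\mathbb E[Dg(D)]}{\sqrt n}+o(n^{-1/2}).$$

The condition on $\psi$ holds if $B$ has a bounded conditional density $f(b\mid d)$ that is left-continuous at $b=d$, with $g(d)=f(d\mid d)$. In the Markovian model, $\mathbb E[Dg(D)]=\mu\nu/(\mu+\nu)^2$.

## 5 Proofs

### 5.1 Proofs for Section 3

**Proof of Proposition 3.1.** Whenever the residual requirements of the non-exceptional EVs are ordered, $Z_1\le Z_2+j$. If also $r_1>0$, then $Z_2>M_2$, and
$$\frac{M_1}{Z_1}\ge\frac{M_2+j}{Z_2+j}\ge\frac{M_2}{Z_2}.$$
So $r_1\le r_2$. The order therefore persists up to and including the next arrival, departure or completion in either station. Bounded intervals contain finitely many such events, and induction finishes the proof. ∎

**Proof of Proposition 3.2.** The total charging rate is $Z\wedge M$. An admitted EV receives at most $S_i$, and it receives exactly $S_i-\int_{\tau_i}^{e_i}r$ if $B_i\ge D_i$. Summing over a regeneration cycle gives
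$$\int(Z\wedge M)+\int rN\le\sum_iS_i=\int U.$$
Take expectations and divide by the mean cycle length. ∎

### 5.2 Proofs for Section 4.1

It suffices to prove Theorem 4.1 and the propositions below when $(Z^n(0),Q^n(0),A^n)$ is deterministic and its scaled version converges locally uniformly. The general case follows by conditioning, the Skorokhod representation theorem and bounded convergence. We make this reduction throughout the subsection.

Well-posedness and Lipschitz continuity in part (a) below are known [13, Theorem 3.5 and Propositions 3.10, 3.13]. We include a proof because we also need the long-time estimate (5.1).

**Lemma 5.1.** *(a) For each càdlàg $x$ there is a unique càdlàg $y=\Psi(x)$ with*
$$y(t)=\sup_{s\le t}\big(x(s)+F_D*y(s)\big)^+.$$
*It is continuous if $x$ is continuous and $x(0)\le0$. If $a>0$ and $p=\mathbb P(D>a)>0$, then*
$$\|\Psi(x_1)-\Psi(x_2)\|_{ja}\le\frac1p\sum_{i=1}^j\ \sup_{[(i-1)a,ia]}|x_1-x_2|.\tag{5.1}$$

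*(b) For each càdlàg $u$, the equation $z=u+k*(z-\beta)^+$ has a unique locally bounded solution. It is nondecreasing in $u$, and $\|z_1-z_2\|_T\le e^{\lambda T}\|u_1-u_2\|_T$.*

*Proof.* (a) Once $y$ is known up to time $(j-1)a$, the right side is a contraction, with constant $1-p$, on its extensions to $[0,ja]$. The same holds on the first interval. If $x$ is continuous and $x(0)\le0$, the contraction preserves continuous functions vanishing at zero.

Let $d_j$ be the left side of (5.1), with $d_0=0$, and let $\epsilon_j$ be the $j$th supremum. Then
$$d_j\le\max\{d_{j-1},\ \epsilon_j+(1-p)d_j+pd_{j-1}\},$$
so $d_j\le d_{j-1}+\epsilon_j/p$.

(b) Since $0\le k\le\lambda$, this follows from Picard iteration and Gronwall's inequality. ∎

For nondecreasing $y\ge0$, we have $y(t)-F_D*y(t)=\int_{[0,t]}\mathbb P(D>t-s)\,dy(s)$. By Skorokhod's lemma, (4.3) with its side conditions is thus equivalent to $\hat Y=\Psi(X_Q-\kappa)$. This gives existence and uniqueness in Theorem 4.1.

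**Lemma 5.2.** *For each $n$, let $(\zeta_i^n)_i$ be independent variables in $(0,\infty]$, and let $\Gamma^n(t)=\#\{i:\zeta^n_i\le t\}$. Suppose that $f$ is Lipschitz and that $(\mathbb E\Gamma^n-nf)/\sqrt n$ converges locally uniformly to a continuous function. Then $(\Gamma^n-nf)/\sqrt n$ is C-tight.*

*Proof.* It suffices to treat $\xi^n=(\Gamma^n-\mathbb E\Gamma^n)/\sqrt n$. Fix an integer $T$ and $\epsilon>0$, and choose $\ell$ with $\epsilon/2<2^{-\ell}\sqrt n\le\epsilon$.

For $j\le\ell$, a dyadic interval of length $2^{-j}$ in $[0,T]$ has mean count at most $C_\epsilon n2^{-j}$. A sum of independent indicators with mean $v$ has fourth central moment at most $3v^2+v$. So, for large $n$, the increment of $\xi^n$ over this interval has fourth moment at most $C'_\epsilon2^{-2j}$. The largest increment at level $j$ therefore has $L^4$ norm at most $C''_\epsilon2^{-j/4}$.

An interval of length at most $2^{-j_0}$ with endpoints in the level-$\ell$ grid is a disjoint union of at most two dyadic intervals of each level $j_0,\dots,\ell$. The modulus of continuity of $\xi^n$ on the grid, at scale $2^{-j_0}$, thus has $L^4$ norm at most $2C''_\epsilon\sum_{j\ge j_0}2^{-j/4}$.

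For $t$ between adjacent grid points $u<u'$, monotonicity gives
$$|\xi^n(t)-\xi^n(u)|\le|\xi^n(u')-\xi^n(u)|+\epsilon\,\mathrm{Lip}(f)+o(1).$$
Let $n\to\infty$, then $j_0\to\infty$, then $\epsilon\to0$. Since $\xi^n(0)=0$, this proves C-tightness. ∎

Define $X_U^n$ and $X_Q^n$ like $\hat U^n$ and $\hat Q^n$, but with every EV admitted.

**Proposition 5.3.** *$(X_U^n,X_Q^n)\Rightarrow(X_U,X_Q)$, and the limit is continuous.*

*Proof.* By (4.1),
$$\mathbb EX_U^n=\hat Z^n(0)H+\hat A^n-F_S*\hat A^n,$$
$$\mathbb EX_Q^n=\hat Z^n(0)G_1+(\hat Q^n(0)-\hat Z^n(0))G_0+\hat A^n-F_D*\hat A^n .$$
Both converge locally uniformly to continuous functions. We also have
$$X_Q^n(t)=\hat Q^n(0)+\hat A^n(t)-\frac{\#\{i:e_i\le t\}-\lambda nt}{\sqrt n}.$$
Lemma 5.2 with $f(t)=\lambda t$ shows that $X_Q^n$ is C-tight. The same argument applies to $X_U^n$, using the times $\tau_i+S_i$ with $B_i>0$.

The centered processes are sums of independent terms bounded by $n^{-1/2}$. Their covariances converge to (4.2), because $A^n(t)/n\to\lambda t$ and the integrand in (4.2) is bounded, compactly supported and continuous outside a countable set. Lindeberg's theorem identifies the finite-dimensional limits. ∎

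For $V\in\{B,D,S\}$, put
$$\epsilon_V^n(t)=n^{-1/2}\#\{i\text{ blocked}:\tau_i+V_i\le t\}-F_V*\hat Y^n(t).$$

**Proposition 5.4.** *We have $\epsilon_V^n=o_P(1)$ and $(\hat Q^n,\hat U^n,\hat Y^n)\Rightarrow(\hat Q,\hat U,\hat Y)$.*

*Proof.* Fix an integer $T$. The indicator $\iota_i$ that arrival $i$ is blocked depends only on the marks of earlier EVs. For fixed $t\le T$,
$$\sqrt n\,\epsilon^n_V(t)=\sum_{i=1}^{A^n(T)}\iota_i\big(\mathbf 1_{\{V_i\le t-\tau_i\}}-\mathbb P(V\le t-\tau_i)\big)$$
is therefore a sum of martingale differences. Hoeffding's lemma, applied term by term, gives
$$\mathbb E\exp\{a\sqrt n\,\epsilon_V^n(t)-a^2Y^n(T)/8\}\le1,\qquad a\in\mathbb R .$$
Taking $a=\pm n^{-1/4}$ yields
$$\mathbb P\big(|\epsilon_V^n(t)|>n^{-1/4}(\hat Y^n(T)+2\log n)\big)\le2n^{-2}.$$

Apply a union bound over $t\in\{0,1/n,\dots,T\}$. Both terms defining $\epsilon_V^n$ are nondecreasing. Over one grid step the second grows by at most $n^{-1/2}\sup_{s\le T}(A^n(s+1/n)-A^n(s))=o(1)$. Hence
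$$\|\epsilon_V^n\|_T\le n^{-1/4}\hat Y^n(T)+o_P(1).\tag{5.2}$$

Removing the blocked EVs from the unconstrained counts gives
$$\hat Q^n=X_Q^n+\epsilon_D^n-\hat Y^n+F_D*\hat Y^n,\qquad \hat U^n=X_U^n+\epsilon_S^n-\hat Y^n+F_S*\hat Y^n .$$
Since $\hat Q^n\le\kappa^n$, with equality whenever $\hat Y^n$ jumps, we get $\hat Y^n=\Psi(X_Q^n+\epsilon_D^n-\kappa^n)$. Now $\Psi(0)=0$, so (5.1) and (5.2) imply
$$\hat Y^n(T)\le C_T\big(\|X_Q^n\|_T+|\kappa^n|+n^{-1/4}\hat Y^n(T)+o_P(1)\big).$$
Thus $\hat Y^n(T)$ is tight and $\epsilon_V^n=o_P(1)$. The continuous mapping theorem completes the proof. ∎

Put $\hat J^n[\rho]=n^{-1/2}J^n[\rho/\sqrt n]$. The actual slowdown depends on the marks, so the next estimate must be uniform in $\rho$.

**Proposition 5.5.** *Fix $T,L,\epsilon>0$. Outside an event of probability tending to zero,*
$$\|\hat J^n[\rho]-k*\rho\|_T\le\epsilon\quad\text{for all measurable }\rho:[0,T]\to[0,L].$$

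*Proof.* Fix $h,\eta>0$ and take $n$ so large that $L(T+h)/\sqrt n\le h\wedge\eta$. Let $I_0=(-\infty,0]$ and $I_j=((j-1)h,jh]$ for $1\le j\le\lceil T/h\rceil$. For $v\in\{0,\eta\}$ define, with blocked EVs included,
$$\Gamma_{j,v}^n(t)=\#\{i:\tau_i\in I_j,\ 0<c_i\le t,\ B_i+v<D_i\},$$
and let
$$f_{j,v}(t)=\lambda\int_0^t\mathbb P(u-B\in I_j,\ B+v<D)\,du .$$
By (2.2), $\mathbb E\Gamma^n_{0,v}=Z^n(0)f_{0,v}$. For $j\ge1$, with $A^n=0$ on the negative axis,
$$\mathbb E\Gamma^n_{j,v}(t)=\mathbb E\big[A^n((t-B)\wedge jh)-A^n((t-B)\wedge(j-1)h);\ B+v<D\big].$$
Replacing $A^n(s)$ by $\lambda ns^+$ turns this into $nf_{j,v}(t)$. So Lemma 5.2 applies to each of these finitely many processes. Consequently, uniformly in $t\le T$ and $0\le x\le L(T+h)$,
$$\frac{\Gamma^n_{j,v}(t)-\Gamma^n_{j,v}(t-x/\sqrt n)}{\sqrt n}=\lambda\int_0^{x\wedge t\sqrt n}\mathbb P\Big(t-\frac y{\sqrt n}-B\in I_j,\ B+v<D\Big)dy+o_P(1).\tag{5.3}$$

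Fix $t$ and $\rho$, and put $x_j=\int_{jh\wedge t}^t\rho\le Lt\le t\sqrt n$. If $\tau_i\in I_j$ and $\tau_i\le t$, then $x_j\le\int_{\tau_i}^t\rho\le x_j+Lh$. Let $\tilde J$ be the count $J^n[\rho/\sqrt n](t)$ with blocked EVs included. Then
$$\sum_j\Big[\Gamma^n_{j,\eta}(t)-\Gamma^n_{j,\eta}\Big(t-\frac{x_j}{\sqrt n}\Big)\Big]\le\tilde J\le\sum_j\Big[\Gamma^n_{j,0}(t)-\Gamma^n_{j,0}\Big(t-\frac{x_j+Lh}{\sqrt n}\Big)\Big].\tag{5.4}$$
For the lower bound, note that each EV counted on the left has $e_i>c_i+\eta>t$.

Let $R=\int_{(t-B)^+}^t\rho$, so that $\lambda\mathbb E[R;B<D]=k*\rho(t)$. Suppose that $0\le y\le L(T+h)$ and $t-y/\sqrt n-B\in I_j$. Then $jh\wedge t$ lies within $h$ of $(t-B)^+$, so $|x_j-R|\le Lh$. Inserting (5.3) into (5.4) and summing over $j$ gives
$$-\lambda Lh-\lambda LT\,\mathbb P(B<D\le B+\eta)-o_P(1)\le\frac{\tilde J}{\sqrt n}-k*\rho(t)\le2\lambda Lh+o_P(1).$$
The errors do not depend on $t$ or $\rho$, and the deterministic terms vanish as $h,\eta\to0$.

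Finally, each blocked EV counted in $\tilde J$ has $c_i\in(t-LT/\sqrt n,t]$. Since $\epsilon_B^n=o_P(1)$ and $\hat Y^n$ is C-tight, there are $o_P(\sqrt n)$ such EVs, uniformly in $t\le T$. ∎

**Proof of Theorem 4.1.** The definition of the slowdown gives
$$(\hat Z^n-\beta^n)^+=\frac{M^n/n}{1-\hat r^n/\sqrt n}\,\hat r^n.\tag{5.5}$$
In particular, $\hat r^n\le2(\hat Z^n-\beta^n)^+$ for large $n$.

Let $\sigma=\inf\{t:\hat r^n(t)>L\}$. For $t\le\sigma$ we have $\hat J^n[\hat r^n](t)=\hat J^n[\hat r^n\wedge L](t)$. By (2.1) and Proposition 5.5, with probability tending to one,
$$\hat r^n(t)\le2(\|\hat U^n\|_T+|\beta^n|+1)+2\lambda\int_0^t\hat r^n,\qquad t\le\sigma\wedge T .$$
If $\sigma\le T$, right-continuity and Gronwall's inequality then give $L\le2(\|\hat U^n\|_T+|\beta^n|+1)e^{2\lambda T}$. By Proposition 5.4, $\|\hat r^n\|_T$ is therefore tight.

Now (5.5) gives $\hat r^n=(\hat Z^n-\beta)^+ +o_P(1)$, and Proposition 5.5 gives
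$$\hat Z^n=\hat U^n+k*(\hat Z^n-\beta)^+ +o_P(1).$$
Lemma 5.1(b) and Proposition 5.4 yield the joint convergence. ∎

### 5.3 Proofs for Section 4.2

Consider the stationary station on $\mathbb R$. By (2.2), given $Q^n(0)$, the variables $U^n(0)$ and $N^n(0)$ are binomial with success probabilities $1/q$ and $(1-\theta)/q$. The conditioning event in the law of $Q^n(0)$ has probability tending to $\Phi(\kappa/\sqrt q)>0$. Hence $(\hat U^n(0),\hat Q^n(0))$ is bounded in $L^2$ and converges to the Erlang initial law. Also,
$$\mathbb E\big(N^n(0)-(1-\theta)n\big)^2=O(n).\tag{5.6}$$

Let $Z^{n,T}$ and $r^{n,T}$ refer to the station with the same EVs, but with unlimited power before time $-T$. By Proposition 3.1,
$$U^n\le Z^{n,T}\le Z^{n,T'}\le Z^n,\qquad T\le T'.\tag{5.7}$$
Viewed from time $-T$, this station satisfies Assumption A, and its processes $U$ and $Q$ are the stationary ones. By Theorem 4.1, under the Erlang initial law $(\hat U,\hat Q)$ is therefore stationary and $\hat Y$ has stationary increments. Moreover, on $[-T,\infty)$,
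$$(\hat Z^{n,T},\hat r^{n,T},\hat Q^n)\Rightarrow(z_T,(z_T-\beta)^+,\hat Q).\tag{5.8}$$

Comparing covariances, we can represent the inputs on $[0,\infty)$ as
$$X_U(t)=I_U(t)+\mathcal W\{s\le t<s+b\wedge d\},\qquad X_Q(t)=I_Q(t)+\mathcal W\{s\le t<s+d\}.$$
Here $\mathcal W$ is Gaussian white noise on $\{(s,b,d):s>0\}$ with intensity $\lambda\,ds\,F(db,dd)$, and the initial contribution $(I_U,I_Q)$ is independent of $\mathcal W$. This contribution consists of multiples of $H,G_0,G_1$ and of Brownian bridges evaluated at these functions. It tends to zero almost surely and in $L^2$.

If $s$ is restricted to an interval, each white-noise term is a difference of two continuously time-changed Brownian motions. We use continuous versions of all these terms.

**Lemma 5.6.** *Under the Erlang initial law, $t^{-1}\int_0^t\hat U\to\beta_c$ in $L^1$.*

*Proof.* By the ergodic theorem, the average converges almost surely and in $L^1$ to a variable $\bar u$ with mean $\beta_c$. We show that $\bar u$ is constant.

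The white-noise part of $X_U$ has covariance at most $H(|t-t'|)$, so $t^{-1}\int_0^tX_U\to0$ in $L^2$. By (4.4),
$$\bar u=-\lim_{t\to\infty}\frac1t\int_0^t\hat Y(t-u)\,\mathbb P(S>u)\,du\quad\text{in probability}.\tag{5.9}$$

Let $X^{(j)}(t)=\mathcal W\{j<s\le t<s+d\}$. For $t\ge j$, the difference $X_Q(t)-X^{(j)}(t)$ is $I_Q(t)$ plus a Brownian motion evaluated at $\lambda\int_0^j\mathbb P(D>t-s)\,ds$. So it tends to zero almost surely. By (5.1),
$$\|\hat Y-\Psi(X^{(j)}-\kappa)\|_t=o(t).$$
As $\mathbb ES<\infty$, we may replace $\hat Y$ by $\Psi(X^{(j)}-\kappa)$ in (5.9). Thus, for every $j$, $\bar u$ is almost surely a function of $\mathcal W$ restricted to $\{s>j\}$. Kolmogorov's zero–one law shows that it is constant. ∎

Put $m_T=\mathbb E(z_T(0)-\beta)^+$ and
$$\delta_T=\beta_c-\mathbb E[z_T(0)\wedge\beta]-(1-\theta)m_T .$$

**Lemma 5.7.** *(a) If $\theta<1$, then $m_0\le m\le m_0/(1-\theta)$ and $\delta_T\to0$.*

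*(b) If $\theta=1$ and $\beta>\beta_c$, then $\delta_T\to0$. Almost surely, $Z^*$ is finite and continuous, and it lies below $\beta$ at arbitrarily large times.*

*(c) If $\theta=1$ and $\beta\le\beta_c$, then $Z^*(0)=\infty$ almost surely.*

*Proof.* Gronwall's inequality and the integrability of $\hat U$ give $m_T<\infty$. By (4.7) and stationarity,
$$\mathbb Ez_T(0)=\beta_c+\int_0^Tk(u)m_{T-u}\,du\le\beta_c+\theta m_T .$$
That is, $\delta_T\ge0$. Since $z_T\ge\hat U$, it follows that $(1-\theta)m_T\le m_0$. For $\theta<1$ this gives the bounds on $m$. Taking expectations in (4.8) then gives $\mathbb EZ^*(0)=\beta_c+\theta m$, and hence $\delta_T\to0$. This proves (a).

Now let $\theta=1$. Suppose that $Z^*(t_0)<\infty$. Since $k$ is nonincreasing, for $t\ge t_0\ge -T$ we have
$$z_T(t)\le\hat U(t)+Z^*(t_0)-\hat U(t_0)+\lambda\int_{t_0}^t(z_T-\beta)^+ .$$
By Gronwall's inequality, $Z^*$ is locally bounded on $[t_0,\infty)$. By dominated convergence in (4.8), it is continuous there. So the events $\{Z^*(t)<\infty\}$ increase with $t$. They have equal probabilities, and hence coincide almost surely with one shift-invariant event $\Omega_f$.

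We claim that every almost surely invariant event $\Omega'\subset\Omega_f$ satisfies
$$\mathbb E[Z^*(0)\wedge\beta;\Omega']\ge\beta_c\,\mathbb P(\Omega').\tag{5.10}$$
Let $w=(Z^*-\beta)^+$ and $\bar w=\int_0^\infty k(u)w(-u)\,du$. On $\Omega_f$, (4.8) gives $\bar w-w(0)=Z^*(0)\wedge\beta-\hat U(0)$, which is integrable. Since $k$ is a probability density, Jensen's inequality and invariance give
$$\mathbb E[\bar w\wedge a-w(0)\wedge a;\Omega']\ge0,\qquad a>0 .$$
The integrand is dominated by $|\bar w-w(0)|$, so we may let $a\to\infty$. Lemma 5.6 gives $\mathbb E[\hat U(0);\Omega']=\beta_c\mathbb P(\Omega')$, and (5.10) follows.

(b) The events $\{Z^*(t)<\beta\text{ for some }t\ge s\}$ decrease with $s$ and have equal probabilities. They therefore coincide almost surely with an invariant event $\Omega_0\subset\Omega_f$. Using $\delta_T\ge0$ and (5.10),
$$\beta_c\ge\mathbb E[Z^*(0)\wedge\beta]\ge\beta_c\mathbb P(\Omega_0)+\beta(1-\mathbb P(\Omega_0)).$$
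As $\beta>\beta_c$, we get $\mathbb P(\Omega_0)=1$ and $\mathbb E[Z^*(0)\wedge\beta]=\beta_c$. This proves (b).

(c) When $\beta\le\beta_c$, (5.10) with $\Omega'=\Omega_f$ forces $Z^*(0)\ge\beta$ almost surely. Suppose that $p=\mathbb P(\Omega_f)>0$. We derive a contradiction using the process $\hat Z$ with the Erlang initial law, for which $(\hat Z(t),\hat U(t))$ has the law of $(z_t(0),\hat U(0))$.

For $u\in[t,t+1]$, let $\Xi_t(u)=\mathcal W\{t<s\le u<s+b\wedge d\}$, and put
$$V_t=\sup_{t\le u\le t+1}\Big\{X_U(u)-\Xi_t(u)-\int_0^t\mathbb P(S>u-s)\,d\hat Y(s)\Big\}.$$
Then $\hat U\le V_t+\Xi_t$ on $[t,t+1]$. Moreover,
$$V_t\le\sup_{[t,t+1]}|\hat U|+\sup_{[t,t+1]}|\Xi_t|+\big(\hat Y(t+1)-\hat Y(t)\big),$$
and the law of each of these three terms is independent of $t$. Since $z_t\le Z^*$, there is an $L$ such that, for every $t$, the event
$$E_t=\{V_t\le L,\ \hat Z(t)-\hat U(t)\le L\}$$
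has probability at least $p/2$. This event depends only on $(I_U,I_Q)$ and on $\mathcal W$ restricted to $\{s\le t\}$, so it is independent of $\Xi_t$. On $E_t$, monotonicity of $k$ gives
$$\hat Z(u)\le2L+\Xi_t(u)+\lambda\int_t^u(\hat Z-\beta)^+,\qquad t\le u\le t+1.\tag{5.11}$$

The Gaussian process $\Xi_0$ has nonnegative covariances, and $\Xi_0(1)$ is nondegenerate. So $\Xi_0=c(\cdot)\Xi_0(1)+\Xi^\perp$, where $c\ge0$ and $\Xi^\perp$ is continuous and independent of $\Xi_0(1)$. Choose $L'$ with $\mathbb P(\sup\Xi^\perp\le L')>0$. Then
$$p(x):=\mathbb P(\sup\Xi_0\le L',\ \Xi_0(1)\le x)>0\quad\text{for every }x\in\mathbb R.$$

On $E_t\cap\{\sup\Xi_t\le L'\}$, (5.11) and Gronwall's inequality give $\hat Z(t+1)\le\Xi_t(t+1)+C$, with $C$ independent of $t$. Hence
$$\mathbb P(z_{t+1}(0)\le\beta-1)\ge\tfrac12\,p\cdot p(\beta-1-C)>0\quad\text{for all }t.$$
Letting $t\to\infty$ gives $\mathbb P(Z^*(0)\le\beta-1)>0$, a contradiction. ∎

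**Proof of Theorem 4.2.** Part (iii) follows from (5.7), (5.8) and Lemma 5.7(c). The last claim of (i) holds because $(\hat Z(t),\hat Q(t))$ has the law of $(z_t(0),\hat Q(0))$. From now on, assume that $\theta<1$ or $\beta>\beta_c$.

*Step 1: the energy balance.* Proposition 3.2 reads
$$\mathbb E[\hat Z^n(0)\wedge\beta^n]+\mathbb E[\hat r^n(0)N^n(0)/n]\le\mathbb E\hat U^n(0).$$
Since $\hat U^n\wedge\beta^n\le\hat Z^{n,T}\wedge\beta^n\le\hat Z^n\wedge\beta^n\le\beta^n$, the two middle terms are uniformly integrable at time zero.

Let $\theta<1$ and $0<\epsilon<1-\theta$. The bound $\hat r^n\le\sqrt n$, Chebyshev's inequality and (5.6) give
$$(1-\theta-\epsilon)\,\mathbb E\hat r^n(0)\le\mathbb E[\hat r^n(0)N^n(0)/n]+O(n^{-1/2}).$$
So $\mathbb E\hat r^n(0)$ is bounded, and letting $\epsilon\to0$ yields
$$\limsup_n\big\{\mathbb E[\hat Z^n(0)\wedge\beta^n]+(1-\theta)\mathbb E\hat r^n(0)\big\}\le\beta_c.\tag{5.12}$$
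For $\theta=1$, (5.12) is immediate.

Put $\gamma^n=\hat Z^n\wedge\beta^n-\hat Z^{n,T}\wedge\beta^n$ and $\Delta^n=(\hat r^n-\hat r^{n,T})\wedge1$. Both are nonnegative and depend on $T$. By (5.8), (5.12) and Fatou's lemma,
$$\limsup_n\big\{\mathbb E\gamma^n(0)+(1-\theta)\mathbb E\Delta^n(0)\big\}\le\delta_T.\tag{5.13}$$
We next need
$$\lim_{T\to\infty}\limsup_n\mathbb E\Delta^n(0)=0.\tag{5.14}$$
For $\theta<1$ this follows from (5.13).

*Step 2: proof of (5.14) for $\theta=1$.* Fix $\eta>0$. By Lemma 5.7(b), there are $\epsilon>0$, $t_*>2$ and a finite set $\mathcal T\subset[2,t_*]$ with
$$\mathbb P\Big(\min_{t\in\mathcal T}Z^*(t)<\beta-\epsilon\Big)\ge1-\eta .$$
The kernel $k$ is bounded and is positive near zero. So some convolution power $k^{*j}$ is at least a constant $c>0$ on $[1,t_*]$. None of these choices depends on $T$.

Let $\hat J^{n,T}$ be the functional of Proposition 5.5 for the station viewed from $-T$. The function $\rho^n=\hat r^{n,T}+\Delta^n$ is at most $\hat r^n$, and its supremum over $[-T,t_*]$ is tight. Each EV counted in $\hat J^{n,T}[\rho^n](t)$ is uncharged in the stationary station and is not counted in $U^n(t)$. Thus
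$$\hat Z^n\ge\hat U^n+\hat J^{n,T}[\rho^n],\qquad \hat Z^{n,T}=\hat U^n+\hat J^{n,T}[\hat r^{n,T}].$$
Apply Proposition 5.5 and discard the integral over $[-T,0]$. This gives $\hat Z^n-\hat Z^{n,T}\ge k*\Delta^n-o_P(1)$ on $[0,t_*]$.

At times when $\Delta^n<1$, (5.5) gives $\hat Z^n-\hat Z^{n,T}=\gamma^n+\Delta^n+o_P(1)$. At all other times, $k*\Delta^n\le1=\Delta^n$. Hence
$$k*\Delta^n\le\Delta^n+\gamma^n+\epsilon_n\quad\text{on }[0,t_*],$$
for random variables $\epsilon_n\in[0,1]$ with $\mathbb E\epsilon_n\to0$. Iterating $j$ times gives, for $t\in\mathcal T$,
$$c\int_0^1\Delta^n\le k^{*j}*\Delta^n(t)\le\Delta^n(t)+\sum_{i=0}^{j-1}k^{*i}*(\gamma^n+\epsilon_n)(t),\tag{5.15}$$
where $k^{*0}*x=x$.

On the event $\{\hat Z^{n,T}(t)<\beta^n-\epsilon\}$, the inequality $\Delta^n(t)>0$ forces $\gamma^n(t)\ge\epsilon$. So $\Delta^n(t)\le\gamma^n(t)/\epsilon$ there. By (5.8) and $z_T\le Z^*$, the union of these events over $t\in\mathcal T$ has probability at least $1-\eta-o(1)$. By stationarity and (5.7), $\mathbb E\gamma^n(t)\le\mathbb E\gamma^n(0)$ for $t\ge0$. Thus (5.13) and (5.15) yield
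$$\limsup_n\mathbb E\int_0^1\Delta^n\le\eta+c^{-1}|\mathcal T|(\epsilon^{-1}+j)\,\delta_T .$$
Again by stationarity and (5.7), $\mathbb E\int_0^1\Delta^n\ge\mathbb E[(\hat r^n(0)-\hat r^{n,T+1}(0))\wedge1]$. Letting $T\to\infty$ and then $\eta\to0$ proves (5.14).

*Step 3: conclusion.* By (5.8), (5.13), (5.14) and the converging-together theorem,
$$\big(\hat Z^n(0)\wedge\beta^n,\ \hat r^n(0),\ \hat Q^n(0)\big)\Rightarrow\big(Z^*(0)\wedge\beta,\ (Z^*(0)-\beta)^+,\ \hat Q(0)\big).$$
With (5.5), this proves (i).

If $\theta<1$, (5.12) now gives
$$(1-\theta)\limsup_n\mathbb E\hat r^n(0)\le\beta_c-\mathbb E[Z^*(0)\wedge\beta]=(1-\theta)m.$$
With Fatou's lemma, $\mathbb E\hat r^n(0)\to m$, so $\hat r^n(0)$ is uniformly integrable. The same holds for $(\hat Z^n(0)-\beta^n)^+\le(K^n/n)\hat r^n(0)$. Hence $\mathbb E\hat Z^n(0)\to\mathbb EZ^*(0)=\beta_c+\theta m$. The bounds on $m$ are in Lemma 5.7(a). ∎

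**Proof of Corollary 4.3.** Here $\theta=\mu/(\mu+\nu)<1$, so the scaled stationary laws converge to a law $\pi$. By memorylessness, the stationary stations themselves satisfy Assumption A. Theorem 4.1 then shows that $\pi$ is invariant for (4.6).

Take two solutions of (4.6) driven by the same Brownian motions. Let $x$ be the difference of their components $\hat Q$, and $v$ the difference of their processes $\hat Q-\hat Z$. The reflection conditions give $x\,d(\hat Y_1-\hat Y_2)\ge0$, so $|x(t)|\le e^{-\nu t}|x(0)|$. Also $v'=-\nu v+\mu a(t)(x-v)$ for some $a(t)\in[0,1]$. Therefore
$$|v(t)|\le e^{-\nu t}\big(|v(0)|+\mu t|x(0)|\big).$$
Starting one solution from $\pi$ proves convergence from every initial law, and hence uniqueness. ∎

### 5.4 Proofs for Section 4.3

**Proof of Theorem 4.4.** Let $\mathbb E^0$ be the Palm expectation for an EV admitted at time zero in the stationary station. Its mark $(B,D)$ has law $F$, because admission does not depend on an EV's own mark. Put $\Lambda=\int_0^Dr^n$. Let $\Lambda^\infty$ be the same integral when this EV's requirement is replaced by $\infty$. Let $\tilde\Lambda$ be the integral with the original requirements and power $M^n-1$.

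Replacing $B$ by $\infty$ changes nothing until the EV has received energy $B$. So the EV is fully charged exactly when $B\le D-\Lambda^\infty$. The variable $\Lambda^\infty$ is determined by the data other than $B$, and conditioning on these data gives
$$\mathbb P(B\le D)-P_s^n=\mathbb E^0\psi(D,\Lambda^\infty).$$
Proposition 3.1, started when the station is empty, gives $\Lambda\le\Lambda^\infty\le\tilde\Lambda$. The function $\psi$ is nondecreasing in its second argument, and replacing $M^n$ by $M^n-1$ does not change $\beta$. It therefore suffices to prove that
$$\sqrt n\,\mathbb E^0\psi(D,\Lambda)\to m\,\mathbb E[Dg(D)].$$

The admission rate is $\lambda_a^n=\mathbb EQ^n(0)/\mathbb ED\sim\lambda n$. For nonnegative $\varphi$ and $\chi$, Campbell's formula gives
$$\lambda_a^n\,\mathbb E^0\Big[\varphi(D)\int_0^D\chi(\hat r^n(s))\,ds\Big]=\mathbb E\Big[\chi(\hat r^n(0))\sum_{i\text{ parked at }0}\varphi(D_i)\Big].\tag{5.16}$$
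For bounded $\varphi$, the sum divided by $n$ is bounded, and by (2.2) it converges in probability to $\lambda\mathbb E[D\varphi(D)]$. Since $\hat r^n(0)$ is uniformly integrable with mean tending to $m$,
$$\sqrt n\,\mathbb E^0[\varphi(D)\Lambda]\to m\,\mathbb E[D\varphi(D)].\tag{5.17}$$
In particular, $\mathbb E^0\Lambda\to0$.

Let $\omega(d,x)=\sup_{0<y\le x}|\psi(d,y)/y-g(d)|\le C$, with $\omega(d,0)=0$. For every $L>0$,
$$\sqrt n\,|\psi(D,\Lambda)-g(D)\Lambda|\le LD\,\omega(D,\Lambda)+C\int_0^D(\hat r^n(s)-L)^+ds .$$
The first term has mean tending to zero, because $D$ has a fixed integrable law and $\Lambda\to0$ in probability. By (5.16), the mean of the second is at most a constant times $\mathbb E(\hat r^n(0)-L)^+$, which tends to zero uniformly in $n$ as $L\to\infty$. Applying (5.17) with $\varphi=g$ completes the proof. ∎

## 6 Concluding remarks

In the Halfin–Whitt limit, power sharing acts through the single kernel $k(t)=\lambda\mathbb P(t<B<D)$. For Poisson arrivals, the mass of this kernel and the threshold $\beta_c$ decide whether the stationary fluctuations are of order $\sqrt n$.

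Some questions remain open. We construct the stationary limit through (4.7) and bound $m$, but we do not obtain the closed form sought in [1]. Outside the Markovian model, we prove long-time convergence of the limit process only from the Erlang initial law. Finally, the proofs give no rate of convergence.
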